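# Optimal Graph Smoothness of Point Clouds via Mixtures of Tours and Monotone Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based decoders assume that the coordinates of a point cloud are smooth on some graph. Chen et al. support this assumption by showing that some matrix other than the identity makes the graph total variation zero. For an undirected graph with nonnegative normalized weights, zero is impossible. We determine how close to zero such a graph can come without self-loops. Every cloud of $N\ge2$ points in the 3D unit cube has a graph with at most $4N$ edges whose total variation, summed over all points, is bounded by an absolute constant. Short tours give only $O(N^{1/3})$. For points with $K$ attributes, the optimal worst-case order is $\sqrt{\log N}$ when $K=4$ and $N^{1-4/K}$ when $K\ge5$. We also find the optimal order of every $\ell_p$ variation. For evenly spaced samples of a smooth closed surface, the optimal total variation has order $1/N$.

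| Point cloud | Short tour | Best undirected graph |
|---|---|---|
| Worst case in $[0,1]^3$ | $O(N^{1/3})$ | $\Theta(1)$ |
| Worst case in $[0,1]^4$ | $O(N^{1/2})$ | $\Theta(\sqrt{\log N})$ |
| Worst case in $[0,1]^K$, $K\ge5$ | $O(N^{1-2/K})$ | $\Theta(N^{1-4/K})$ |
| Farthest-point sample of a smooth closed surface | $O(1)$ | $\Theta(1/N)$ |

**Table I. Graph total variation of $N$ points.** The last column is proved in this paper.

## I. Introduction

An unorganized point cloud has no lattice on which to filter. A common remedy is to learn a graph on the points and treat their coordinates as graph signals. Chen et al. [1] use this idea in an autoencoder. A folding module [2] produces a coarse cloud, a second module infers a nonnegative symmetric adjacency matrix $A$, and the Haar filter $(I+A)/2$ refines the cloud.

Such a filter preserves a shape only if each point is close to the weighted average of its neighbors. Theorem 3 of [1] states that, for arbitrary coordinates, some $A\ne I$ makes this exact. Its proof counts dimensions and imposes neither nonnegativity nor symmetry. The accompanying example is directed and has self-loops.

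This leaves a basic question: *how smooth can an undirected graph make an arbitrary point cloud?* A point can no longer choose its weights by itself, because every edge pulls on both of its endpoints.

Let $h=N^{-1/K}$ be the spacing of a regular grid of $N$ points in $[0,1]^K$. A short tour leaves a typical point within $O(h)$ of the average of its neighbors. We show that suitable weights reduce this to $O(h^2)$, however irregular the cloud is.

The main contributions are as follows.

- For every cloud with $K\ge3$ attributes, we find a sparse undirected graph whose $k$th largest residual is $O(k^{-2/K})$ for all $k$ simultaneously.
- We determine the worst-case order of every $\ell_p$ variation in every dimension. The critical order $\sqrt{\log N}$ comes from a packing lemma for monotone sets.
- For regular samples of a closed surface, we make every residual quadratic in the sampling scale.
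- We show that weights with a fixed denominator cannot improve the exponent given by tours.

## II. Related Works

We discuss earlier work in three areas.

### A. Graph Signal Processing and Graph Learning

The $\ell_1$ graph total variation is due to Sandryhaila and Moura [3], and [1] uses its quadratic version. Learnt graph filters also appear in later decoders [4] and in point cloud denoising [5]. Locally linear embedding minimizes the same residuals with directed, signed weights [6].

The closest work is that of Daitch, Kelner and Spielman [7]. They minimize $\|LX\|_F^2$ over Laplacians $L$ of undirected graphs with weighted degrees at least one, and show that some optimum has at most $(K+1)N$ edges. We use their sparsity argument. In this work, we determine the worst-case order of their optimal value, which to our knowledge was not known.

### B. Short Tours and Discrete Laplacians

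Any finite set in $[0,1]^K$, $K\ge2$, has a tour whose edge lengths have a bounded sum of $K$th powers [8]. This gives total variation $O(N^{1-2/K})$, the best earlier bound we know for arbitrary clouds.

Voronoi weights balance the interior points of an irregular cloud exactly [9], but they do not give equal degrees or control the boundary. On a fixed mesh, symmetry, positivity, locality and exact balance can be incompatible [10]. Our surface argument starts from a smooth analogue of Voronoi weights, built from softmax functions like those in [11].

### C. Monotone Operators

We use Minty's change of variables $(x,u)\mapsto x+u$ [12]. A similar device doubles an exponent in Dudley's approximation of convex bodies [13]. The indefinite form $x\cdot u$ underlies volume inequalities of Kuperberg [14] and of Kim, McCann and Warren [15]. Our packing lemma is a discrete counterpart of the latter, and uses the same determinant inequality.

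## III. Problem Formulation

### A. Point Clouds and Graphs

A point cloud $X\in\mathbb R^{N\times K}$ has distinct rows $x_1,\dots,x_N$, with $N\ge2$. Coordinates alone give $K=3$. Intensity, color or normals increase $K$. We write $|\cdot|$ for the Euclidean norm.

**Definition 1.** A matrix $A\in\mathbb R^{N\times N}$ is *admissible* if it is symmetric and nonnegative, has zero diagonal, and has all row sums equal to one.

The graph total variation of [1], summed over attributes, is $\|X-AX/\lambda_{\max}\|_F^2$. It is invariant under translations of the cloud exactly when all row sums equal $\lambda_{\max}$, which we normalize to one. The module in [1] normalizes rows before symmetrizing; we require both properties of the final matrix. We exclude self-loops because replacing $A$ by $(1-\epsilon)I+\epsilon A$ multiplies the variation by $\epsilon^2$.

### B. Graph Total Variation

**Definition 2.** For admissible $A$ and $1\le p<\infty$, the *residuals* and the *$p$-variation* are
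$$r_i=\sum_jA_{ij}(x_i-x_j),\qquad V_p(A,X)=\sum_i|r_i|^p .$$
The worst-case optimal variation is
$$\tau_{K,p}(N)=\sup_{x_1,\dots,x_N\in[0,1]^K}\ \min_{A\text{ admissible}}V_p(A,X).$$

Thus $V_2$ is the graph total variation. The Haar filter moves $x_i$ by $-r_i/2$. Each of its rows has squared norm at most $1/2$, so it at least halves the variance of independent, identically distributed noise. The quantity $V_2/4$ is the total squared bias paid for this reduction.

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $K$ and $p$. We write $q$ for the exponent conjugate to $p$.

## IV. Graph Construction

The construction has three components: a duality, a tour of a displaced cloud, and a packing lemma for the critical case.

### A. Test Fields

A *test field* $U$ assigns a vector $u_i\in\mathbb R^K$ to each point. Let $\|U\|_q$ be the $\ell_q$ norm of the numbers $|u_i|$, and put
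$$c_{ij}=(u_i-u_j)\cdot(x_i-x_j).$$
For every symmetric matrix $W$,
$$\langle W,c\rangle:=\sum_{i<j}W_{ij}c_{ij}=\sum_i u_i\cdot\sum_jW_{ij}(x_i-x_j).\tag{1}$$
Taking $u_i=x_i$ gives
$$\sum_{i<j}A_{ij}|x_i-x_j|^2=\sum_i x_i\cdot r_i.\tag{2}$$
Hence no admissible graph has zero variation. Even with self-loops allowed, only $A=I$ would.

**Lemma 1.**

(a) Let $\mathcal R\subset\mathbb R^{N\times K}$ be nonempty, compact and convex. Suppose that every test field $U$ has an admissible $A$ with $\langle A,c\rangle\le\max_{R\in\mathcal R}\langle U,R\rangle$. Then some admissible graph with at most $(K+1)N$ edges has its residual matrix in $\mathcal R$.

(b) For every test field,
$$\min_{A\text{ admissible}}\langle A,c\rangle=\max\Big\{\sum_i y_i:\ y_i+y_j\le c_{ij}\text{ for all }i\ne j\Big\}.\tag{3}$$
In particular, every feasible $y$ and every admissible $A$ satisfy
$$\sum_i y_i\le\|U\|_q\,V_p(A,X)^{1/p}.\tag{4}$$

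*Proof.* (a) The residual matrices of admissible graphs form a compact convex set. If this set missed $\mathcal R$, a strictly separating functional $U$ would contradict the hypothesis, by (1). Fixing the residuals and row sums imposes $(K+1)N$ linear equations on the nonnegative edge weights. A vertex of the resulting polytope has at most $(K+1)N$ nonzero weights, as in [7].

(b) Equation (3) is linear programming duality. Inequality (4) follows from (1) and Hölder's inequality. ∎

### B. Tours of a Displaced Cloud

Lemma 1 allows the graph to depend on the test field. We therefore move the points along the field and take a short tour of the result.

**Lemma 2.** Let $K\ge2$. Given $n\ge2$ points in $[0,1]^K$ and a test field with all $|u_i|\le a$, there is an admissible $A$ with
$$\langle A,c\rangle\lesssim a\,n^{1-2/K}.$$

*Proof.* Assume $a>0$, and put $s_i=x_i+u_i/a\in[-1,2]^K$. Since $4v\cdot w\le|v+w|^2$,
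$$c_{ij}\le\frac a4|s_i-s_j|^2 .$$
There is a surjection from $[0,1]$ onto this cube that is Hölder continuous with exponent $1/K$ [16]. Order the $s_i$ by chosen preimages and close the order into a cycle. Then $\sum_i|s_i-s_{i+1}|^K\lesssim1$, so Hölder's inequality gives $\sum_i|s_i-s_{i+1}|^2\lesssim n^{1-2/K}$. Take $A=(\Pi+\Pi^T)/2$, where $\Pi$ is the cyclic shift. ∎

### C. Packing in a Monotone Set

For $z=(x,u)\in\mathbb R^K\times\mathbb R^K$, put $Q(z)=x\cdot u$. This quadratic form has signature $(K,K)$, and we write $Q(z,z')$ for its symmetric bilinear form. A set $M$ is *monotone* if $Q(z-z')\ge0$ for all $z,z'\in M$. It is *maximal monotone* if no larger set is monotone.

We use two classical facts [17, Ch. II].

- **(M1)** A nonempty monotone set whose $x$-coordinates lie in a closed convex set has a maximal monotone extension with the same property.
- **(M2)** If $M_0$ is maximal monotone and $g:\mathbb R^K\to\mathbb R^K$ is Lipschitz and monotone, then $\{(x+g(u),u):(x,u)\in M_0\}$ is maximal monotone.

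**Lemma 3.** Let $M$ be maximal monotone. Let finitely many $z_i\in M$ and $y_i>0$ satisfy $y_i+y_j\le Q(z_i-z_j)$ for $i\ne j$. Assume that, for each $i$, $Q(z-z_i)\to\infty$ as $z\to\infty$ in $M$.

Then there are vectors $w_{i1},\dots,w_{iK}$, with $z_i+w_{ib}\in M$ and $Q(w_{ib})=y_i$, for which the following holds. Let $E_i$ and $F_i$ be the $x$-projection and the $u$-projection of the simplex
$$\Delta_i=z_i+\tfrac13\operatorname{conv}\{0,w_{i1},\dots,w_{iK}\}.$$
The $E_i$ are pairwise disjoint, the $F_i$ are pairwise disjoint, and
$$\operatorname{vol}(E_i)\operatorname{vol}(F_i)\gtrsim y_i^K.$$

*Proof.* **An orthogonal frame.** Fix $i$ and translate $z_i$ to the origin. Suppose that $Q$-orthogonal vectors $w_1,\dots,w_{b-1}\in M$, each with $Q$-value $y_i$, have been chosen, where $b\le K$. Extend their span to a $K$-dimensional subspace $V$ on which $Q$ is positive definite. Then $Q$ is negative definite on the $Q$-orthogonal complement $V^\perp$.

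Give these subspaces the Euclidean norms $\sqrt Q$ and $\sqrt{-Q}$. Monotone sets are exactly the graphs of 1-Lipschitz maps from subsets of $V$ to $V^\perp$. By Kirszbraun's extension theorem and maximality, $M$ is the graph of such a map $\phi$ defined on all of $V$, and $\phi(0)=0$.

Choose a nonzero $e\in V$ orthogonal to $w_1,\dots,w_{b-1}$. The curve $te+\phi(te)$, $t\ge0$, lies in $M$ and is $Q$-orthogonal to these vectors. Along it, $Q$ starts at zero and tends to infinity. Let $w_b$ be a point of the curve with $Q(w_b)=y_i$. After $K$ steps we have the frame.

**Volumes.** Write $w_b=(\xi_b,\eta_b)$. The matrix $G=(\xi_b\cdot\eta_{b'})$ is $y_iI$ plus a skew-symmetric matrix. Its eigenvalues have real part $y_i$, so
$$\operatorname{vol}(E_i)\operatorname{vol}(F_i)=\frac{|\det G|}{(3^KK!)^2}\ge\frac{y_i^K}{(3^KK!)^2}.$$

**Disjointness.** A point of $\Delta_i$ is the mean of a random vector $Z\in M$ that equals $z_i$ with probability at least $2/3$ and otherwise equals some $z_i+w_{ib}$. Since $Q\ge0$ on the span of the frame,
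$$\mathbb E\,Q(Z-\mathbb EZ)=\mathbb E\,Q(Z-z_i)-Q(\mathbb EZ-z_i)\le y_i/3 .$$
Represent a point of $\Delta_j$, $j\ne i$, by an independent $Z'$ in the same way. Monotonicity gives $\mathbb E\,Q(Z-Z')\ge\frac49(y_i+y_j)$. Therefore
$$
\begin{aligned}
Q(\mathbb EZ-\mathbb EZ')
&=\mathbb E\,Q(Z-Z')-\mathbb E\,Q(Z-\mathbb EZ)-\mathbb E\,Q(Z'-\mathbb EZ')\\
&\ge\tfrac19(y_i+y_j)>0 .
\end{aligned}
$$
So the two points differ in both their $x$-coordinates and their $u$-coordinates. ∎

## V. Theoretical Analysis

### A. Graph Smoothness of Arbitrary Clouds

The first theorem controls all residuals with one graph.

**Theorem 1.** Let $K\ge3$. Every cloud in $[0,1]^K$ has an admissible graph with at most $(K+1)N$ edges such that, for every $k$, the $k$th largest of $|r_1|,\dots,|r_N|$ is $O(k^{-2/K})$.

*Proof.* We apply Lemma 1(a) to
$$\mathcal R=\Big\{R:\ \sum_{i\in J}|r_i|\le C|J|^{1-2/K}\text{ for every }J\subset\{1,\dots,N\}\Big\}.$$
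Given $U$, relabel the points so that $|u_1|\ge\dots\ge|u_N|$. Split the indices into consecutive blocks starting at $1,3,7,15,\dots$. If the last block is a singleton, merge it with the previous one.

A block starting at $k=2^j-1$ has between $2$ and $3k$ elements. Lemma 2 gives it a graph of cost
$$\lesssim|u_k|\,k^{1-2/K}\le2\sum_{i=2^{j-1}}^{2^j-1}|u_i|\,i^{-2/K}.$$
The union $A$ of these graphs is admissible, and
$$\langle A,c\rangle\le C'\sum_i|u_i|\,i^{-2/K}.$$
The right side equals $\langle U,R\rangle$, where $r_i$ has length $C'i^{-2/K}$ and points along $u_i$. This $R$ belongs to $\mathcal R$ when $C=C'/(1-2/K)$.

Lemma 1(a) now gives a graph with residuals in $\mathcal R$. To finish, let $J$ index its $k$ largest residuals. ∎

For $K=3$, Theorem 1 gives $V_2\lesssim\sum_k k^{-4/3}=O(1)$. By (2), the weighted mean squared edge length is $O(N^{-2/K})$, so the graph is local on average. If connectivity is required, mixing in a Hamiltonian cycle with coefficient $N^{-2/K}$ preserves the residual bound and adds at most $N$ edges.

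### B. Optimal Rates

Summing the bounds of Theorem 1 at $p=K/2$ gives $\log N$. The correct order is smaller.

**Theorem 2.** For fixed $K\ge1$ and $1\le p<\infty$, and all $N\ge2$,
$$
\tau_{K,p}(N)\asymp
\begin{cases}
N^{1-2p/K},&p<K/2,\\
\sqrt{\log N},&p=K/2\text{ and }K\ge3,\\
1,&\text{otherwise.}
\end{cases}
$$

*Proof.* **Step 1: noncritical upper bounds.** For $K\ge3$, sum the bounds of Theorem 1. For $K=2$, Lemmas 1(a) and 2, with $\mathcal R$ an $\ell_1$ ball, give $V_1\lesssim1$. Hence $V_p\le V_1^p\lesssim1$. The case $K=1$ embeds in the case $K=2$.

**Step 2: noncritical lower bounds.** Put one point at the origin and give all others first coordinate at least $1/2$. The residual at the origin has length at least $1/2$, so $\tau_{K,p}(N)\gtrsim1$.

Next, suppose that the points are $\delta$-separated. Taking $u_i=x_i$ and $y_i=\delta^2/2$ in (4) gives
$$V_p(A,X)\gtrsim N\delta^{2p}.\tag{5}$$
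A grid with $\delta\asymp N^{-1/K}$ gives the first case.

**Step 3: the critical upper bound.** Let $K\ge3$ and $p=K/2$, so $1/q=1-2/K$. Put $L=\lceil\log_2N\rceil+1$. By Lemma 1, it suffices to prove
$$\sum_i y_i\lesssim L^{1/K}\tag{6}$$
whenever $\|U\|_q=1$ and $y$ is feasible in (3).

Let $P=\{i:y_i>0\}$. Every $c_{ij}$ is at most $2\sqrt K$. If $|P|\le1$, this already gives $\sum_i y_i\le2\sqrt K$, so assume $|P|\ge2$.

Consider the $L$ scales $1,\frac12,\dots,2^{1-L}$. Let $a_i$ be the smallest scale that is at least $|u_i|$. Since $a_i\le2|u_i|+1/N$,
$$\Big(\sum_i a_i^q\Big)^{1/q}\le3.\tag{7}$$
Let $i_0$ minimize $|u_i|$ over $P$. Then $y_{i_0}\le2\sqrt K$, and every other $i\in P$ satisfies
$$y_i\le c_{ii_0}\le2\sqrt K\,a_i.\tag{8}$$
Call $i\in P\setminus\{i_0\}$ *large* if $y_i\ge a_i/L$, and *small* otherwise.

*Large indices.* Suppose that $m\ge1$ large indices have scale $a$, and let $Y_a$ be the sum of their $y_i$. Apply Lemma 2 and (3) to these indices, or use (8) if $m=1$. This gives
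$$ma/L\le Y_a\lesssim a\,m^{1-2/K}.$$
It follows that $m\lesssim L^{K/2}$. Together with (7), we obtain $Y_a\lesssim\min\{1,aL^{K/2}\}$. Summing over the dyadic scales gives $O(\log L)$.

*Small indices.* Let $\pi_a$ be the nearest-point projection onto the ball $\{|u|\le2a\}$. Summing over the $L$ scales, define
$$g(u)=\frac1L\sum_a\frac{\pi_a(u)}a .$$
This map is Lipschitz and monotone, and $|g|\le2$. We claim that
$$\big(g(u)-g(u_i)\big)\cdot(u-u_i)\ge\frac{|u-u_i|}L\qquad\text{if }|u-u_i|\ge a_i.\tag{9}$$
Let $v$ be the point of the segment from $u_i$ to $u$ at distance $a_i$ from $u_i$. The map $\pi_{a_i}$ fixes $u_i$ and $v$, so its monotonicity gives
$$\big(\pi_{a_i}(u)-u_i\big)\cdot(u-u_i)\ge(v-u_i)\cdot(u-u_i)=a_i|u-u_i|.$$
The other scales contribute nonnegative terms, which proves (9).

The set $\{(x_i,u_i):i\in P\}$ is monotone. By (M1), it has a maximal monotone extension $M_0$ with $x$-coordinates in $[0,1]^K$. By (M2),
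$$M=\{(x+g(u),u):(x,u)\in M_0\}$$
is maximal monotone. Its $x$-coordinates lie in $[-2,3]^K$.

Put $z_i=(x_i+g(u_i),u_i)$. Then $Q(z_i-z_j)\ge c_{ij}\ge y_i+y_j$. By (9), every $z=(x,u)\in M$ with $|u-u_i|\ge a_i$ satisfies
$$Q(z-z_i)\ge|u-u_i|/L\ge a_i/L.\tag{10}$$
Since the $x$-coordinates of $M$ are bounded, (10) also gives the growth condition of Lemma 3. Apply that lemma to the small indices.

Because $y_i<a_i/L$, (10) places the $u$-coordinate of each frame point $z_i+w_{ib}$ within $a_i$ of $u_i$. Thus $F_i\subset\{|u|\le2a_i\}$, while $E_i\subset[-2,3]^K$. Using disjointness of all the $E_i$, and of the $F_i$ within each scale, we get
$$\sum_{i\text{ small}}\operatorname{vol}(E_i)\lesssim1,\qquad
\sum_{i\text{ small}}\frac{\operatorname{vol}(F_i)}{a_i^K}\lesssim L .$$
The volume bound of Lemma 3 and the Cauchy–Schwarz inequality now give
$$\sum_{i\text{ small}}(y_i/a_i)^{K/2}\lesssim\sqrt L .$$
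By Hölder's inequality and (7), $\sum_{i\text{ small}}y_i\lesssim L^{1/K}$. This proves (6).

**Step 4: the critical lower bound.** By Step 2, we may assume that $m=\lfloor N^{1/(3K)}\rfloor\ge3$. Now put $L=\ln m$. For $\ell=1,\dots,m$, define
$$t_\ell=-\frac{\ln\ell}L,\qquad a_\ell=\ell^{2-K},\qquad
\Gamma_\ell=[0,1]^{K-1}\cap\frac1{\ell\sqrt L}\mathbb Z^{K-1}.$$
Layer $\ell$ has one point for each $\xi\in\Gamma_\ell$, with
$$x=\Big(\xi,\ t_\ell-\frac{|\xi|^2}2\Big),\qquad u=a_\ell(\xi,1),\qquad y=y^{(\ell)}:=\frac{a_\ell}{8\ell^2L}.$$
Since $(\ell\sqrt L)^{K-1}\le|\Gamma_\ell|\le(2\ell\sqrt L)^{K-1}$, the layers use at most $m^{3K}\le N$ points. Put the remaining points on an extra layer with $t=-2$, $a=0$, $y=0$ and distinct $\xi\in[0,1]^{K-1}$.

For two points with parameters $(\xi,t,a)$ and $(\xi',t',a')$, direct expansion gives
$$c_{ij}=(a-a')(t-t')+\frac{a+a'}2|\xi-\xi'|^2 .$$
We check that $y$ is feasible.

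- Within layer $\ell$, we have $c_{ij}\ge a_\ell/(\ell^2L)\ge2y^{(\ell)}$.
- Between layers $\ell<\ell'$, we have $a_\ell-a_{\ell'}\ge a_\ell/(\ell+1)$ and $t_\ell-t_{\ell'}\ge1/((\ell+1)L)$. Hence $c_{ij}\ge2y^{(\ell)}\ge y^{(\ell)}+y^{(\ell')}$.
- Between layer $\ell$ and the extra layer, $c_{ij}\ge a_\ell\ge y^{(\ell)}$. Within the extra layer, $c_{ij}=0$.

Since $a_\ell^q=\ell^{-K}$ and $\sum_{\ell\le m}1/\ell\asymp L$,
$$\sum_i y_i\asymp L^{(K-1)/2},\qquad\|U\|_q^q\asymp L^{(K+1)/2}.$$
By (4), every admissible graph satisfies
$$V_p^{1/p}\gtrsim L^{\frac{K-1}2-\frac{(K+1)(K-2)}{2K}}=L^{1/K}.$$
The cloud lies in a cube of side $K+2$. Rescaling it to the unit cube gives $\tau_{K,K/2}(N)\gtrsim\sqrt{\log N}$. ∎

Taking $p=2$ gives the first three rows of Table I. All the lower bounds remain valid when row sums are only required to be at least one, because the certificates $y$ are nonnegative. The same three orders therefore hold for the objective of Daitch, Kelner and Spielman [7].

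### C. Point Clouds on Surfaces

We first consider a cloud on a smoothly folded square, with no assumption on how it is sampled.

**Corollary 1.** Let $f:[0,1]^2\to\mathbb R^3$ satisfy $\|Df\|\le a$, and let $Df$ be $b$-Lipschitz. Every cloud in the image of $f$ has an admissible graph with $V_1\lesssim a+b$.

*Proof.* Write $x_i=f(z_i)$, and let all $|u_i|\le1$. Put $v_i=Df(z_i)^Tu_i+bz_i$. Taylor's formula gives
$$c_{ij}\le(v_i-v_j)\cdot(z_i-z_j).$$
Since $|v_i|\le a+\sqrt2\,b$, Lemma 2 in the plane gives a graph of cost $O(a+b)$. Apply Lemma 1(a) to an $\ell_1$ ball. ∎

So the mean residual on a folded square is $O(1/N)$. An isolated point can still have a large residual. Regular sampling of a closed surface rules this out.

**Definition 3.** Let $\Omega\subset\mathbb R^3$ be a smooth compact embedded surface without boundary. A cloud on $\Omega$ is *$(h,\Lambda)$-regular* if, for some $n\ge3$, every closed ball of radius $h$ centered on $\Omega$ contains between $n$ and $\Lambda n$ points.

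**Theorem 3.** Every $(h,\Lambda)$-regular cloud on $\Omega$ has an admissible graph with at most $4N$ edges and
$$\max_i|r_i|\le C(\Omega,\Lambda)\,h^2.$$

*Proof.* Put $\rho=Th$ and $m=nT^2$, where $T\ge40$ will be fixed last. Implied constants depend on $\Omega$ and $\Lambda$, but not on $T$. We may assume that $\rho$ is below a small constant depending on $\Omega$, since otherwise any admissible graph has residuals $O(\rho^2)$.

We use two standard consequences of smoothness and compactness. First, for $x,z\in\Omega$, the component of $x-z$ normal to $\Omega$ at $z$ is $O(|x-z|^2)$. Second, a ball of radius $s$ centered on $\Omega$ meets it in area $O(s^2)$, and in area $\asymp s^2$ if $s\le1$. By covering and packing, such a ball contains $O(ns^2/h^2)$ points if $s\ge h$, and $\asymp ns^2/h^2$ points if $h\le s\le1$.

**Step 1: a nearly balanced graph.** Define
$$\psi_i(z)=\frac{e^{-|z-x_i|^2/2\rho^2}}{\sum_j e^{-|z-x_j|^2/2\rho^2}} .$$
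Summing over annuli shows that the denominator is $\asymp m$ on $\Omega$, and that
$$\sum_j\psi_j(z)|z-x_j|^2\lesssim\rho^2,\qquad
\int_\Omega\psi_i\lesssim\frac{\rho^2}m,\qquad
\int_\Omega\psi_i|z-x_i|^2\lesssim\frac{\rho^4}m.\tag{11}$$
Set $W_{ii}=0$ and
$$W_{ij}=\kappa m\rho^{-2}\int_\Omega\psi_i\psi_j\qquad(i\ne j).$$
Choose the constant $\kappa>0$ so that all row sums are at most $1/2$. Then
$$W_{ij}\gtrsim1/m\qquad\text{if }0<|x_i-x_j|\le3\rho.\tag{12}$$

The gradient of $\psi_i$ in $\mathbb R^3$ is $\rho^{-2}\psi_i\sum_j\psi_j(x_i-x_j)$. Therefore
$$\sum_jW_{ij}(x_i-x_j)=\kappa m\int_\Omega\nabla\psi_i .$$
By the divergence theorem on $\Omega$, the tangential part of $\nabla\psi_i$ integrates to $-\int_\Omega\psi_iH$, where $H=\Delta_\Omega z$ is the bounded mean curvature vector. The normal part is pointwise
$$\lesssim\rho^{-2}\psi_i\Big(|z-x_i|^2+\sum_j\psi_j|z-x_j|^2\Big).$$
By (11), both parts contribute $O(\rho^2/m)$ to the integral.

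Fix a test field. Let $S^\pm=\langle W,c^\pm\rangle$, where $c^\pm\ge0$ are the positive and negative parts of $c$. Identity (1) gives
$$S^+-S^-\lesssim\rho^2\|U\|_1.\tag{13}$$

**Step 2: completing the degrees.** Let $W'$ keep only the edges of $W$ with $c_{ij}<0$. The missing degrees $b_i=1-\sum_jW'_{ij}$ lie in $[1/2,1]$.

Choose a maximal set of centers on $\Omega$ with pairwise distances greater than $2h$, and assign each point to a nearest center. Each group has at least three points and diameter at most $4h$.

For each group, arrange arcs of lengths $b_i$ around a circle. No arc exceeds half of the circle. Let $W''_{ij}$ be the length of the part of arc $i$ whose antipode lies in arc $j$. Then $W''$ is symmetric, has zero diagonal and has row sums $b_i$. Thus $A=W'+W''$ is admissible, and
$$\langle A,c\rangle=-S^-+\langle W'',c\rangle.\tag{14}$$

**Step 3: the cost of the short edges.** For each $i$, choose an orthonormal basis $e_1,e_2$ of the tangent plane at $x_i$. Let $J_i^1$ and $J_i^2$ index the points within $\rho/10$ of $x_i+\rho e_1$ and $x_i+\rho e_2$, respectively. These two locations are within $O(\rho^2)$ of $\Omega$, so both sets have $\asymp m$ elements.

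Suppose $W''_{ij}>0$, and take $k\in J_i^1$ and $l\in J_i^2$. Use bars for orthogonal projection onto the tangent plane at $x_i$, and let $\bar c$ be the costs of the projected data. For $\alpha,\beta\in\{i,j,k,l\}$,
$$|c_{\alpha\beta}-\bar c_{\alpha\beta}|\lesssim\rho^2(|u_\alpha|+|u_\beta|).$$
Adding an infinitesimal rigid motion of the plane to $\bar u$ does not change $\bar c$. We may therefore assume that $\bar u_k=0$ and that $\bar u_l$ is parallel to $\bar x_l-\bar x_k$. Then $|\bar u_l|\lesssim|\bar c_{kl}|/\rho$.

For $\alpha\in\{i,j\}$, the vectors $(\bar x_k-\bar x_\alpha)/\rho$ and $(\bar x_l-\bar x_\alpha)/\rho$ are within $1/5$ of $e_1$ and $e_2$. Solving the two equations that define $\bar c_{\alpha k}$ and $\bar c_{\alpha l}$ gives
$$|\bar u_\alpha|\lesssim\big(|\bar c_{\alpha k}|+|\bar c_{\alpha l}|+|\bar c_{kl}|\big)/\rho .$$
Since $|x_i-x_j|\le4\rho/T$, it follows that
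$$
\begin{aligned}
|c_{ij}|\lesssim{}&\frac1T\big(|c_{ik}|+|c_{il}|+|c_{jk}|+|c_{jl}|+|c_{kl}|\big)\\
&+\rho^2\big(|u_i|+|u_j|+|u_k|+|u_l|\big).
\end{aligned}
$$

Average over $k$ and $l$, multiply by $W''_{ij}$, and sum over $i$ and $j$. The row and column sums of $W''$ are at most one. Each index belongs to $J_i^1\cup J_i^2$ for $O(m)$ values of $i$. Hence each $|u_\alpha|$ receives total coefficient $O(\rho^2)$. Each $|c_{\alpha\beta}|$ receives total coefficient $O(1/(Tm))$, and occurs only when $0<|x_\alpha-x_\beta|\le3\rho$. By (12),
$$\langle W'',c\rangle\le\frac CT(S^++S^-)+C\rho^2\|U\|_1 .$$

Fix $T\ge\max\{40,2C\}$. Then (13) and (14) give $\langle A,c\rangle\lesssim\rho^2\|U\|_1$. Apply Lemma 1(a) to an $\ell_\infty$ ball. ∎

**Corollary 2.** For a farthest-point sample of $N$ points of $\Omega$, the minimum graph total variation over admissible graphs is $\Theta(1/N)$ as $N\to\infty$, with constants depending on $\Omega$.

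*Proof.* Let $\delta$ be the minimum distance between sample points. Farthest-point sampling has covering radius at most $\delta$, so area comparison gives $\delta\asymp N^{-1/2}$. For large $N$, the sample is $(C\delta,\Lambda)$-regular, with $C$ and $\Lambda$ depending only on $\Omega$. Theorem 3 gives $V_2\lesssim N\delta^4$, and (5), after rescaling, gives the reverse bound. ∎

### D. Effect of the Edge Weights

The last theorem shows that choosing the neighbors well is not enough. The weights must also be finely adjusted.

**Theorem 4.** Fix $K$ and a positive integer $k$. There are clouds of $N$ points in $[0,1]^K$ such that every admissible matrix with entries in $\frac1k\mathbb Z$ satisfies
$$|r_i|\ge N^{-1/K-o(1)}\qquad\text{for every }i .$$

*Proof.* Behrend's construction [18] gives sets $B\subset\{0,\dots,n\}$ of size $n^{1-o(1)}$ in which $b_1+\dots+b_k=kb$ forces $b_1=\dots=b_k=b$. One takes integers whose base-$(kD+1)$ digits are at most $D$ and have a fixed sum of squares. Addition then has no carries, and the sphere is strictly convex.

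Choose $N$ points of $B^K/n$, with $n=N^{1/K+o(1)}$. The vector $knr_i$ has integer entries. If it were zero, every neighbor of $x_i$ would equal $x_i$. Hence $|r_i|\ge1/(kn)$. ∎

In 3D, every unweighted regular graph of fixed degree therefore has total variation at least $N^{1/3-o(1)}$ on these clouds. Theorem 1 gives $O(1)$ on the same clouds, with at most eight neighbors per point on average.

## VI. Conclusions

We have determined the worst-case order of graph smoothness for undirected, normalized graphs without self-loops. The graph total variation is bounded in 3D, has order $\sqrt{\log N}$ with four attributes, and has order $N^{1-4/K}$ with more. For farthest-point samples of a smooth closed surface, it has order $1/N$. In each case an optimal graph solves a convex quadratic program.

These results concern the best graph for a given cloud. They do not assert that a trained network finds it. We have not determined the leading constants, or the exact order for independent random samples of a surface.
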